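# Exact Asymptotics of the Optimal Cost in Joint Detection and Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deciding whether a sequence comes from a desired source and compressing it losslessly when it is accepted. The cost is an exponential moment of the code length, and the false alarm (FA) and misdetection (MD) probabilities are constrained. Merhav derived an asymptotically optimal rule for memoryless sources and analyzed its exponents. We determine the minimum cost itself, for finite-alphabet Markov sources with positive probabilities. The MD constraint is assumed exponentially small, and its excess over the Neyman–Pearson minimum decays at most exponentially. For nonlattice pairs of sources and ideal (real-valued) code lengths, one formula gives the cost within a factor $1+o(1)$, in each of four phases and across the transitions between them. For nondegenerate pairs, lattice or not, we obtain it within constant factors, also with integer lengths. For fixed feasible error exponents and ideal lengths, we give exact asymptotics for every pair of distinct positive memoryless sources, and these do not depend on the FA exponent. Finally, for nonlattice memoryless sources with distinct tilted distributions, below a critical MD exponent, we find the exact trade-off between the compression costs under the two hypotheses.

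## 1 Introduction

The Neyman–Pearson (NP) test is understood well beyond its error exponents. Hoeffding [5] found the trade-off between the exponents. The work of Bahadur and Rao [6] and of Csiszár and Longo [7] led to the polynomial and constant factors in front of them (see [8] for an account).

Much less is known when detection is followed by a second task, such as estimation [2] or decoding [3]. Merhav [1] studied the case where that task is lossless compression under Campbell's exponential criterion [4], with parameter $\theta>0$. With $P_1$ the desired source and $P_0$ the unwanted one, he showed that it is asymptotically optimal to accept on a set

$$\Omega_\star=\{\mathbf x:\ P_1(\mathbf x)^{1/(1+\theta)}+\lambda_0P_0(\mathbf x)\le\lambda_1P_1(\mathbf x)\}.$$

He analyzed it for memoryless sources by replacing the sum by a maximum. This gives a rule $\hat\Omega$ made of two threshold tests. The analysis is accurate to a factor $e^{o(n)}$, where $n$ is the sequence length.

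In this paper we reduce that factor to $1+o(1)$, under the assumptions of Section 2, and we allow Markov sources. The key quantity is the *slack*, namely, the part of the MD budget that the NP test leaves unused. Theorem 1 expresses the minimum cost in terms of the slack and the NP threshold. It also covers constraints exponentially close to the NP boundary, where even the exponent of the cost is not determined by the two error exponents. In one of the resulting phases, a ratio of Gamma functions appears and every rule $\hat\Omega$ loses at least an explicit constant factor. Theorem 2 treats fixed error exponents for all distinct positive memoryless sources, including binary ones. Theorem 3 concerns the variant in which a false alarm is charged its compression cost.

The closest refined results known to us are the following.

- Huang and Moulin [10] test a simple hypothesis against finitely many alternatives at a fixed significance level, and find the logarithmic error region within $O(1)$.
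- Vera-Sigüenza and Esposito [9] find, within constant factors, the worst-case error between convex classes of memoryless sources under an exponential constraint.
- Without the FA constraint, our problem is essentially that of the smooth Rényi entropy [11], which Sakai and Tan [12] expand within $O(1)$ at a fixed error probability.

None of these gives the exact trade-off between two separate criteria when the MD probability is exponentially small. Our tools, Lagrangian bounds, tilting and local limit theorems, are classical.

Section 2 formulates the problem, and Section 3 contains three lemmas. Section 4 states and proves the main theorem. Section 5 discusses its phases and treats fixed exponents. Section 6 deals with the second variant, and Section 7 concludes.

## 2 Notation Conventions and Problem Formulation

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between positive constants. The letter $K$ denotes positive constants independent of $n$. Dependence on $n$ is usually suppressed. Expectation under $P_i$ is $\mathbf E_i$, and $\mathbf E_i[F;\mathcal A]=\mathbf E_i[F\,1_{\mathcal A}]$.

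Let $\mathcal X$ be a finite alphabet with at least two letters. Let $P_0,P_1$ be first-order Markov sources on $\mathcal X$ with positive initial and transition probabilities. A decision rule $\phi:\mathcal X^n\to[0,1]$ gives the probability of accepting $\mathbf x$ as an output of $P_1$. A length function $L$ is defined where $\phi>0$ and satisfies $\sum2^{-L(\mathbf x)}\le1$. For $\epsilon_{\rm FA},\epsilon_{\rm MD}\in(0,1)$, the problem of [1] is

$$C^*=\min_{\phi,L}\left\{\frac{\mathbf E_1[\phi\,2^{\theta L}]}{\mathbf E_1\phi}:\ \mathbf E_0\phi\le\epsilon_{\rm FA},\ \ \mathbf E_1(1-\phi)\le\epsilon_{\rm MD}\right\}.\tag{1}$$

As in the analysis of [1], lengths are real numbers. Rounding them up multiplies the cost by at most $2^\theta$.

Put $\rho=\theta/(1+\theta)$ and

$$W=-\rho\ln P_1(\mathbf x),\qquad V=\ln\frac{P_0(\mathbf x)}{P_1(\mathbf x)},\qquad S=(W,V).$$

Let $\phi_0$ be an NP test with $\mathbf E_0\phi_0=\epsilon_{\rm FA}$ and threshold $B$, so that $\phi_0=1$ on $\{V<B\}$ and $\phi_0=0$ on $\{V>B\}$. The slack is

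$$\Delta=\epsilon_{\rm MD}-\mathbf E_1(1-\phi_0).$$

Problem (1) is feasible exactly when $\Delta\ge0$. Theorem 1 covers all sequences of constraints for which

$$e^{-nE''}\le\Delta\le\epsilon_{\rm MD}\le e^{-nE'}\tag{2}$$

with some constants $0<E'<E''<\infty$.

For $z\in\mathbb C^2$, let $\Pi_z$ be the matrix with entries $P_1(x'|x)^{1-\rho z_1-z_2}P_0(x'|x)^{z_2}$. For real $z$, let $e^{\Lambda(z)}$ be its Perron eigenvalue, and let $\Sigma(z)$ be the Hessian of the convex function $\Lambda$. The Perron eigenvalue is simple and strictly dominant. Hence, uniformly in a complex neighborhood of each real point,

$$\mathbf E_1e^{z\cdot S}=e^{n\Lambda(z)}[c(z)+o(1)],\tag{3}$$

where $\Lambda$ and $c$ are analytic and $c>0$ at real points. For memoryless sources, $c=1$ and $\Lambda(z)=\ln\sum_xP_1(x)^{1-\rho z_1-z_2}P_0(x)^{z_2}$.

We call the pair of sources *nondegenerate* if $\Sigma(z)$ is positive definite for all real $z$. We call it *nonlattice* if, in addition, the spectral radius of $\Pi_{z+i\zeta}$ is less than $e^{\Lambda(z)}$ for all real $z$ and $\zeta\ne0$.

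For memoryless sources, consider the differences of the vectors $(\ln P_0(x),\ln P_1(x))$, $x\in\mathcal X$. The first condition says that they span $\mathbb R^2$, and the second says that they generate a dense subgroup. These conditions hold for almost every pair when $|\mathcal X|\ge3$ and $|\mathcal X|\ge4$, respectively.

## 3 Preliminaries: A Finite-Length Bound and a Local Limit Estimate

Let $J$ be the minimum of $\mathbf E_1[\phi e^W]=\sum\phi(\mathbf x)P_1(\mathbf x)^{1/(1+\theta)}$ under the two constraints in (1). Put

$$\omega=\max\{0,\,1-e^{V-B}\}.$$

**Lemma 1.** *Suppose $\Delta\ge0$, and let $A$ be real.*

*(a) $J^{1+\theta}\le C^*\le(J+2)^{1+\theta}/(1-\epsilon_{\rm MD})$.*

*(b) Every feasible $\phi$ satisfies $\mathbf E_1[(1-\phi)\omega]\le\Delta$. Consequently,*

$$J\ge\mathbf E_1\min\{e^W,e^A\omega\}-e^A\Delta.$$

*(c) If $P_1\{W>A,\,V\le B\}\le\Delta$, then $J\le\mathbf E_1[e^W;\,W\le A,\,V\le B]$.*

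Part (b) is a Lagrangian bound in the spirit of [1, Lemma 1]. Rejecting a sequence also saves FA probability, which can be spent elsewhere. The weight $\omega$ is the net price of a rejection.

*Proof.* By Hölder's inequality, as in [4],

$$\min_L\mathbf E_1[\phi2^{\theta L}]=\Big(\sum(\phi P_1)^{1/(1+\theta)}\Big)^{1+\theta}.$$

The lower bound in (a) follows from $\phi^{1/(1+\theta)}\ge\phi$. The linear program defining $J$ has an optimal vertex, at which at most two values of $\phi$ are fractional. Each of these contributes at most 1 to the sum, which gives the upper bound.

For (b), feasibility gives

$$\mathbf E_1[(\phi_0-\phi)(1-e^{V-B})]=\mathbf E_1(\phi_0-\phi)-e^{-B}\mathbf E_0(\phi_0-\phi)\le\Delta.$$

The integrand on the left is at least $(1-\phi)\omega$, which proves the first claim. It follows that $\mathbf E_1[\phi e^W]\ge\mathbf E_1[\phi e^W+(1-\phi)e^A\omega]-e^A\Delta$, which proves the second.

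For (c), the rule $\phi_01\{W\le A\}$ is feasible. ∎

Since $\min_{\mathbf x}W\to\infty$, part (a) gives $C^*\sim J^{1+\theta}$ whenever $\epsilon_{\rm MD}\to0$. Randomization on two sequences suffices for this.

Next, let $z_n$ be a convergent sequence in $\mathbb R^2$. Let $Q\propto P_1e^{z_n\cdot S}$ be the tilted law on $\mathcal X^n$, and put $Z=S-n\nabla\Lambda(z_n)$. Let $\gamma$ be the density of $\mathcal N(0,n\Sigma(z_n))$, and define

$$\square_h(t)=t+[0,h)^2,\qquad\mathcal E(t)=n^{-1}e^{-\|t\|_1/\sqrt n}.$$

**Lemma 2.** *(a) For a nondegenerate pair and large $n$, $Q\{Z\in\square_1(t)\}\le K\mathcal E(t)$ for all $t$. There is also a constant $h_0$ such that $Q\{Z\in\square_{h_0}(t)\}\ge1/(Kn)$ whenever $\|t\|_1\le3\sqrt n$.*

*(b) For a nonlattice pair and fixed $h>0$, uniformly in $t$,*

$$Q\{Z\in\square_h(t)\}=h^2\gamma(t)+o(1)\mathcal E(t).$$

This is a version of Stone's theorem [13], obtained by Nagaev's spectral method [14]. We include the proof because the tilt varies with $n$ and we need a weighted error term.

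*Proof.* Let $\varphi$ be the characteristic function of $Z$ under $Q$. By (3) and Taylor's formula, $\varphi(\zeta/\sqrt n)-e^{-\zeta^T\Sigma(z_n)\zeta/2}\to0$ for each $\zeta$, and $|\varphi(\zeta)|\le Ke^{-n|\zeta|^2/K}$ on a small fixed square $[-\lambda,\lambda]^2$. Suppose that $\psi$ is continuous and integrable, with Fourier transform supported in that square. Fourier inversion and dominated convergence give, uniformly in $t$,

$$\mathbf E_Q\psi(Z-t)=\gamma(t)\int\psi+o(1/n).\tag{4}$$

For a nonlattice pair, $\varphi$ is uniformly exponentially small on compact sets avoiding $0$. In that case (4) holds for every fixed $\lambda$.

By Selberg's construction [15], there are continuous integrable functions $\sigma^-\le1_{[0,h)}\le\sigma^+$ with spectrum in $[-\lambda,\lambda]$ and $\int\sigma^\pm=h\pm2\pi/\lambda$. The indicator of $[0,h)^2$ lies between

$$\sigma^-\otimes\sigma^++\sigma^+\otimes\sigma^--\sigma^+\otimes\sigma^+\qquad\text{and}\qquad\sigma^+\otimes\sigma^+.$$

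Thus, when $h\lambda\ge1$,

$$Q\{Z\in\square_h(t)\}=h^2\gamma(t)\big[1+O(1/(h\lambda))\big]+o(1/n).$$

Taking $h=h_0$ large gives the lower bound in (a). It also gives the upper bound $K/n$ for squares of any fixed size. In the nonlattice case, letting $\lambda\to\infty$ gives (b) with error $o(1/n)$.

To insert the weight, apply the bound $K/n$ to the four laws $Q'$ with tilts $z_n+2\mathbf e/\sqrt n$, $\mathbf e\in\{\pm1\}^2$. By (3), $Q\le Ke^{-2\mathbf e\cdot Z/\sqrt n}Q'$. Choosing $\mathbf e$ as the sign vector of $t$ yields

$$Q\{Z\in\square_h(t)\}\le Kn^{-1}e^{-2\|t\|_1/\sqrt n}.$$

This completes (a). The density $\gamma$ obeys the same bound, and hence so does the error in (b). The geometric mean of the two error bounds is $o(1)\mathcal E(t)$. ∎

For $p,q\ge0$, put $N_{p,q}=[(1+p\sqrt n)(1+q\sqrt n)]^{-1}$.

**Lemma 3.** *Let the boundary of $D\subset\mathbb R^2$ lie on a bounded number of monotone curves (horizontal and vertical lines allowed). Let $F$ be smooth, with*

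$$|F(t)|+|\nabla F(t)|\le Ke^{-p|t_1-a_1|-q|t_2-a_2|}\quad\text{on }D.$$

*Here $D,F,a_1,a_2,p,q$ may depend on $n$, with $p,q\ge0$ bounded. For a nondegenerate pair, $\mathbf E_Q[F(Z);Z\in D]=O(N_{p,q})$. For a nonlattice pair, this expectation equals $\int_DF\gamma+o(N_{p,q})$.*

*Proof.* The function $\mathcal G(t)=\mathcal E(t)e^{-p|t_1-a_1|-q|t_2-a_2|}$ varies by a bounded factor on unit squares, and $\int\mathcal G\le16N_{p,q}$. Lemma 2(a) therefore gives the first claim.

For the second, divide each unit square into squares of side $h=1/k$, and use Lemma 2(b). On a small square inside $D$, the expectation and the integral differ by $[O(h^3)+o(1)]\mathcal G$. In each unit square, only $O(1/h)$ small squares meet the boundary, and each contributes $[O(h^2)+o(1)]\mathcal G$. The total error is $[O(h)+o(1)]N_{p,q}$. Let $n\to\infty$ and then $h\to0$. ∎

## 4 Applying the Lemmas: The Minimum Cost

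Let the pair be nondegenerate and assume (2). Put $b=B/n$ and $\delta=-n^{-1}\ln\Delta$, and define

$$j=\min_{0<s\le1,\ \tau\ge0}\ \frac{\Lambda(s,-\tau)+\tau b+(1-s)\delta}{s}.\tag{5}$$

We show below that the minimum is attained for large $n$. The objective is strictly convex in $(1/s,\tau/s)$, so the minimizer is unique. From now on $(s,\tau)$ denotes this minimizer, and $r=1-s$. Evaluate $c$ and $\Sigma$ at $(s,-\tau)$, and put

$$(w,v)=\nabla\Lambda(s,-\tau),\qquad I=sw-\tau v-\Lambda(s,-\tau),$$

$$\alpha=n(\delta-I),\qquad\beta=n(b-v).$$

Let $g$ be the Gaussian density with mean $(-\alpha,-\beta)$ and covariance $n\Sigma$. Define

$$\Psi=\int_{-\infty}^0\!\int_{-\infty}^0e^{ru+\tau y}g(u,y)\,du\,dy,\qquad\chi=\frac{\Gamma(1+r)\,\Gamma(1+\tau)}{\Gamma(1+r+\tau)}.$$

**Theorem 1.** *Let $P_0,P_1$ be positive finite-alphabet Markov sources, and let the constraints satisfy (2).*

*(i) If the pair is nondegenerate, then, with real or integer code lengths,*

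$$C^*\asymp\big[(1+r\sqrt n)(1+\tau\sqrt n)\big]^{-(1+\theta)/s}\,e^{n(1+\theta)j}.$$

*(ii) If the pair is nonlattice, then, with real code lengths and the convention $0^0=1$,*

$$C^*\sim\Big[\big(r/s\big)^{r}\,c\,\chi\,\Psi\Big]^{(1+\theta)/s}\,e^{n(1+\theta)j}.\tag{6}$$

The parameters $b$ and $\delta$ need not converge. In particular, they may approach a phase boundary at any speed.

*Proof.* We proceed in six steps.

**Step 1: the minimizer.** Since $B$ lies between the extreme values of $V$, $b$ is bounded. By (2), $\delta\in[E',E'']$.

Let $\bar v=\partial_2\Lambda(0,0)$. Choose $t>0$ so small that $I_t=tv_t-\Lambda(0,t)<E'$, where $v_t=\partial_2\Lambda(0,t)>\bar v$. Lemma 2(a), with tilt $(0,t)$, gives $P_1\{V>nv_t\}\ge e^{-nI_t}/(Kn)$. But $P_1\{V>B\}\le e^{-nE'}$, so $b>v_t$ for large $n$.

By convexity and $W\ge0$, we have $\Lambda(s,-\tau)\ge-\tau\bar v$. The objective in (5) is therefore at least $[\tau(b-\bar v)+(1-s)\delta]/s$, while its infimum is at most $\Lambda(1,0)$. Hence the minimum is attained, $\tau$ is bounded, and $s$ is bounded away from zero. The first-order conditions in $\tau$ and then in $s$ give

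$$\beta\ge0,\quad\tau\beta=0,\qquad\alpha\ge0,\quad r\alpha=0,\qquad j=w-I.\tag{7}$$

Every subsequence has a further subsequence along which $(r,\tau)\to(r_\infty,\tau_\infty)$ and $r\sqrt n$ is either bounded or tends to infinity. It suffices to prove the theorem along such a subsequence.

**Step 2: change of measure.** Let $Q$ have tilt $(s,-\tau)$. Put $U=W-nw-\alpha$ and $Y=V-B$, so that $Z=(U+\alpha,Y+\beta)$ and $\omega=\max\{0,1-e^Y\}$. By (3) and (7), for some $c_n\sim c$,

$$P_1=c_n\Delta\,e^{-sU+\tau Y}Q,\qquad e^W\Delta=e^{nj+U}.\tag{8}$$

For $\kappa\in[0,1]$, and for $k$ equal to $1$ or $\omega+\kappa$, define

$$\begin{aligned}
G(a,k)&=c_n\mathbf E_Q\big[e^{rU+\tau Y};\ Y\le0,\ e^{U-a}\le k\big],\\
M(a)&=c_n\mathbf E_Q\big[e^{-sU+\tau Y};\ Y\le0,\ U>a\big],\\
M_\kappa(a)&=c_n\mathbf E_Q\big[\omega\,e^{-sU+\tau Y};\ Y\le0,\ e^{U-a}>\omega+\kappa\big].
\end{aligned}$$

Write $\tilde J=e^{-nj}J$. With $A=nw+\alpha+a$, parts (b) and (c) of Lemma 1 become

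$$\tilde J\ge G(a,\omega)+e^a[M_0(a)-1],\tag{9}$$

$$M(a)\le1\quad\Longrightarrow\quad\tilde J\le G(a,1).\tag{10}$$

Lemma 3 applies to $e^{-ra}G(a,k)$ with $(p,q)=(r,\tau)$. It applies to $e^{sa}M(a)$, and to $e^{sa}M_\kappa(a)$ for fixed $\kappa>0$, with $(p,q)=(s,\tau)$. We write $N=N_{r,\tau}$ and note that $N_{s,\tau}\le KN$.

**Step 3: proof of (i).** Define $a$ by $e^{sa}=\eta N$, where $\eta>0$ is a constant. Then $a=O(\ln n)$. Lemma 3 gives $M(a)\le K/\eta$ and $G(a,1)\le Ke^{ra}N$, with $K$ independent of $\eta$. For large $\eta$, (10) yields $\tilde J=O(N^{1/s})$.

For the lower bound, let $\ell_1$ and $\ell_2$ be $\sqrt n/(1+r\sqrt n)$ and $\sqrt n/(1+\tau\sqrt n)$, rounded up to multiples of $h_0$. Consider the event

$$Z\in[a-1-\ell_1,\,a-1)\times[-1-\ell_2,\,-1).$$

By Lemma 2(a), its $Q$-probability is at least $N/K$. On this event, (7) gives $e^{U-a}\le e^{-1}\le\omega$ and $rU+\tau Y=rZ_1+\tau Z_2\ge ra-K$. Thus $G(a,\omega)\ge e^{ra}N/K$ for large $n$, with $K$ independent of $\eta$. By (9),

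$$\tilde J\ge e^{ra}N(1/K-\eta).$$

Taking $\eta$ small gives $\tilde J\asymp N^{1/s}$, and Lemma 1(a) proves (i). The same estimates for the Gaussian density show that $\Psi\asymp N$.

From here on, the pair is nonlattice. We must show that $\tilde J\sim[(r/s)^rc\chi\Psi]^{1/s}$.

**Step 4: the case of bounded $r\sqrt n$.** Here $\chi\to1$ and $(r/s)^r\to1$. Also $\Psi^{1/s}\sim\Psi$, because $\ln\Psi=O(\ln n)$. The claim is therefore $\tilde J\sim c\Psi$.

Since $M(0)=O(N_{s,\tau})\to0$, (10) and Lemma 3 give $\tilde J\le G(0,1)\sim c\Psi$.

Now take $a=-2\ln n$, so that $e^a=o(N)$. For each $\kappa>0$, the part of the negative quadrant omitted from $G(a,\omega)$ lies in the two strips

$$\{-\kappa<y\le0\}\qquad\text{and}\qquad\{a+\ln(1-e^{-\kappa})<u\le0\}.$$

They contribute $O(\kappa N)$ and $o(N)$ to $\Psi$, respectively. Lemma 3 then gives $G(a,\omega)\sim c\Psi$, and (9) supplies the matching lower bound.

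**Step 5: the case $r\sqrt n\to\infty$, lower bound.** Now $\alpha=0$, and

$$|g(u,y)-g(0,y)|\le K|u|\,n^{-3/2}e^{-|y+\beta|/\sqrt n}.$$

For $a=O(\ln n)$ and $p\in\{r,s\}$, we have $n^{-1/2}\int|u|e^{-p|u-a|}du=o(1/p)$. So, in the Gaussian integrals given by Lemma 3, replacing $g(u,y)$ by $g(0,y)$ costs $o(N_{p,\tau})$. Put

$$R=\int_{-\infty}^0e^{\tau y}g(0,y)\,dy\asymp\frac1{\sqrt n\,(1+\tau\sqrt n)}.$$

Let $\nu[\cdot]$ denote expectation under the density $e^{\tau y}g(0,y)/R$ on $y\le0$. Integrating over $u$ gives $\Psi\sim R/r$ and, for $a=O(\ln n)$ and fixed $\kappa>0$,

$$G(a,k)\sim\frac{cRe^{ra}}r\,\nu[k^r],\qquad M(a)\sim\frac{cRe^{-sa}}s,\qquad M_\kappa(a)\sim\frac{cRe^{-sa}}s\,\nu\big[\omega(\omega+\kappa)^{-s}\big].\tag{11}$$

The first relation includes $k=\omega$.

If $\tau_\infty>0$, the law of $\omega=1-e^y$ under $\nu$ converges to the law with density $\tau_\infty(1-\omega)^{\tau_\infty-1}$ on $(0,1)$. If $\tau_\infty=0$, it converges to the point mass at 1, because the density of $\nu$ is $O(\tau+n^{-1/2})$. In both cases $\nu[\omega^r]\sim\chi$, by Euler's Beta integral in the first case. Moreover, $\nu[(\omega+\kappa)^r]/\chi$ and $\nu[\omega(\omega+\kappa)^{-s}]/\chi$ have positive limits as $n\to\infty$. These limits tend to 1 as $\kappa\to0$, and the second is strictly below 1.

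Define $a_*$ by $e^{sa_*}=cR\chi/s$, and put

$$T=\frac sr\,e^{a_*}\sim\big[(r/s)^rc\chi\Psi\big]^{1/s}.$$

By (11), $G(a_*,\omega)\sim T$. Since $M_0\ge M_\kappa$ for every $\kappa$, we also have $\liminf M_0(a_*)\ge1$. As $e^{a_*}=O(T)$, inequality (9) gives $\liminf\tilde J/T\ge1$.

**Step 6: the case $r\sqrt n\to\infty$, upper bound.** Suppose first that $r_\infty\tau_\infty=0$. Then $\chi\to1$, so $M(a_*+\kappa)<1$ for each fixed $\kappa>0$ and large $n$. By (10) and (11), $\tilde J\le(e^\kappa+o(1))T$, as required.

Suppose now that $r_\infty\tau_\infty>0$. Then $\alpha=\beta=0$ and $e^{-sa_*}\asymp n$. We first reject some sequences that the NP test accepts, and then spend the FA probability saved. Fix $\kappa\in(0,1)$ and put

$$\phi_1=\phi_0\,1\{e^{U-a_*}\le\omega+\kappa\},\qquad\mu=\mathbf E_1(\phi_0-\phi_1),\qquad\mu'=\mathbf E_1[(\phi_0-\phi_1)e^Y].$$

Passing from $\phi_0$ to $\phi_1$ raises the MD probability by $\mu$ and lowers the FA probability by $e^B\mu'$. By (11), with $K_\kappa$ depending on $\kappa$,

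$$\mu'\le\mu\le\Delta M(a_*+\ln\kappa)\le K_\kappa\Delta,\qquad\mu-\mu'\le\Delta M_\kappa(a_*),\qquad\lim M_\kappa(a_*)<1.$$

For fixed $h>0$, let $\mathcal A=\{(U,Y)\in\square_h(a_*-\ln n,\,h)\}$. The rule $\phi_0$ rejects all of $\mathcal A$. By (8) and Lemma 2(b),

$$P_1(\mathcal A)\asymp n^s\Delta.\tag{12}$$

For large $n$, we may therefore modify $\phi_1$ by accepting each member of $\mathcal A$ with probability $e^{-2h}\mu'/P_1(\mathcal A)$. Since $V<B+2h$ on $\mathcal A$, the FA constraint holds. The MD probability exceeds that of $\phi_0$ by

$$\mu-e^{-2h}\mu'\le\Delta\,[M_\kappa(a_*)+2hK_\kappa].$$

This is less than $\Delta$ for small $h$ and large $n$, so the modified rule is feasible. By (8), it gives

$$\tilde J\le G(a_*,\omega+\kappa)+K_\kappa e^{a_*+h}/n.$$

The last term is $o(T)$. Letting $n\to\infty$ and then $\kappa\to0$ gives $\limsup\tilde J/T\le1$. Lemma 1(a) now yields (6). ∎

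## 5 Discussion and Analysis of the Optimal Cost

For memoryless sources, the Gibbs variational principle and (7) show that the exponent in Theorem 1 is

$$(1+\theta)j=\max_Q\Big\{\theta H(Q)-\mathcal D(Q\|P_1):\ \mathcal D(Q\|P_1)\le\delta,\ \ \mathbf E_Q\ln\frac{P_0}{P_1}\le b\Big\}.$$

Here $Q$ ranges over distributions on $\mathcal X$, $H$ is entropy and $\mathcal D$ is divergence. The radius $\delta$ is the exponent of the slack, which can exceed the MD exponent.

There are four phases, according to which constraints are active. If $(b,\delta)$ converges to an interior point of a phase, the Gaussian integral simplifies as follows.

| Phase | Asymptotic value of $\Psi$ | Power of $n$ in $C^*$ |
|---|---|---|
| $s<1,\ v<b$ | $1/(r\sqrt{2\pi n\Sigma_{11}})$ | $-(1+\theta)/(2s)$ |
| $s<1,\ \tau>0$ | $1/(2\pi nr\tau\sqrt{\det\Sigma})$ | $-(1+\theta)/s$ |
| $I<\delta,\ \tau>0$ | $1/(\tau\sqrt{2\pi n\Sigma_{22}})$ | $-(1+\theta)/2$ |
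| $I<\delta,\ v<b$ | $1$ | $0$ |

The factor $\chi$ differs from 1 only in the second phase. That phase occurs whenever $\Sigma_{12}(0,0)>0$. To see this, take $s>0$ small and $\tau>0$ much smaller, so that $v>\bar v$. Then choose $\epsilon_{\rm FA}=P_0\{V\le nv\}$ and $\Delta=e^{-nI}$. In this phase, replacing $\Omega_\star$ by $\hat\Omega$ has a price.

**Corollary 1.** *Under the assumptions of Theorem 1(ii), suppose that $r$ and $\tau$ have positive limits. Then every feasible rule $\hat\Omega=\{W\le A',\,V\le B'\}$ has cost at least*

$$(1+o(1))\,\big[(1+\tau)^r\chi\big]^{-(1+\theta)/s}\,C^*.$$

*The limit of the factor multiplying $C^*$ is strictly greater than 1.*

*Proof.* Write the rule as $\{U\le a',\,Y\le b'\}$, and fix $h>0$. As in (12), the square $\square_h(a_*-\ln n,\,-2h)$ has $P_1$-probability of order $n^s\Delta$. On it, $\omega\ge1-e^{-h}$. Lemma 1(b) therefore forces $b'\ge-2h$ for large $n$.

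Define $a''$ by $e^{sa''}=cR/[s(1+\tau)]$. Since $\nu[\omega]\sim1/(1+\tau)$, the calculation leading to (11) gives $\mathbf E_1[\omega;U>a''-h]\sim e^{sh}\Delta$. Hence Lemma 1(b) also forces $a'\ge a''-h$. It follows that

$$e^{-nj}\mathbf E_1[e^W;\hat\Omega]\ge(1+o(1))\,\frac{cR}r\,e^{r(a''-h)-2h\tau}.$$

Divide by $T=cR\chi e^{ra_*}/r$, let $h\to0$, and raise to the power $1+\theta$. This gives the bound. Strictness is Jensen's inequality $\mathbf E\omega^r<(\mathbf E\omega)^r$ for the limiting law of $\omega$. ∎

We now turn to the regime of [1], with memoryless sources and

$$\epsilon_{\rm FA}=e^{-nE_{\rm FA}},\qquad\epsilon_{\rm MD}=e^{-nE_{\rm MD}}$$

for fixed positive exponents. Feasibility for large $n$ requires the exponents to lie on or below Hoeffding's curve [5]. That is, for some $t\in(0,1)$ and $Q_t\propto P_0^tP_1^{1-t}$,

$$E_{\rm FA}\le\mathcal D(Q_t\|P_0),\qquad E_{\rm MD}\le\mathcal D(Q_t\|P_1).\tag{13}$$

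In this regime, neither nondegeneracy nor the nonlattice condition is needed.

Put $\Lambda_1(s)=\Lambda(s,0)$ and $E_{\rm cr}=\Lambda_1'(1)-\Lambda_1(1)$. When $E_{\rm MD}<E_{\rm cr}$, let $s\in(0,1)$ solve $s\Lambda_1'(s)-\Lambda_1(s)=E_{\rm MD}$. Put $r=1-s$, $w=\Lambda_1'(s)$ and $\sigma^2=\Lambda_1''(s)$. If the single-letter variable $-\rho\ln P_1(X)$ is lattice with maximal span $d$, let $\mathcal L$ be the coset of $d\mathbb Z$ that contains the values of $W-nw$, and put

$$k_d=\frac d{1-e^{-rd}}+\frac d{e^{sd}-1}.$$

Otherwise, put $d=0$, $\mathcal L=\mathbb R$ and $k_0=1/(rs)$.

**Theorem 2.** *Let $P_0\ne P_1$ be positive memoryless sources, and let the fixed positive exponents satisfy (13). With real code lengths,*

$$(C^*)^{1/(1+\theta)}\sim\begin{cases}\displaystyle e^{n(w-E_{\rm MD})}\max_{a\in\mathcal L}\Big[\frac{k_de^{ra}}{\sqrt{2\pi n\sigma^2}}-e^a\Big],&E_{\rm MD}<E_{\rm cr},\\[2mm]\frac12e^{n\Lambda_1(1)},&E_{\rm MD}=E_{\rm cr},\\[1mm]e^{n\Lambda_1(1)},&E_{\rm MD}>E_{\rm cr}.\end{cases}$$

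*Deterministic rules attain these asymptotics. For $d=0$, the maximum equals $(s/r)\big(s\sqrt{2\pi n\sigma^2}\big)^{-1/s}$.*

Thus $E_{\rm FA}$ does not affect even the constant factor, including on Hoeffding's curve. The proof removes the FA constraint. What remains is a calculation of the Bahadur–Rao type.

*Proof.* Let $J_c(\epsilon)$ be the minimum of $\mathbf E_1[\phi e^W]$ subject only to $\mathbf E_1(1-\phi)\le\epsilon$. By the Bahadur–Rao bound [6], the test $\{V\le n\mathbf E_{Q_t}\ln(P_0/P_1)\}$ has error probability $O(n^{-1/2}e^{-n\mathcal D(Q_t\|P_i)})$ under $P_i$. Intersecting it with an optimal rule for $J_c$ gives, for large $n$,

$$J_c(\epsilon_{\rm MD})\le J\le J_c\big((1-K/\sqrt n)\epsilon_{\rm MD}\big).$$

An optimal vertex for $J_c$ has at most one fractional value. Rounding it up adds at most 1, so deterministic rules suffice.

It remains to evaluate $J_c(\epsilon)$ for $\epsilon\sim e^{-nE_{\rm MD}}$. By the NP lemma,

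$$J_c(\epsilon)=\max_A\big[\mathbf E_1\min\{e^W,e^A\}-e^A\epsilon\big],\tag{14}$$

and the maximum is attained at a value of $W$.

Suppose that $E_{\rm MD}<E_{\rm cr}$. Let $Q$ have tilt $(s,0)$, let $A=nw+a$, and put $f(x)=\min\{e^{rx},e^{-sx}\}$. Then

$$\mathbf E_1\min\{e^W,e^A\}=e^{n(w-E_{\rm MD})+ra}\,\mathbf E_Qf(W-A).$$

The one-dimensional local limit theorems [13], [16] give, uniformly in $a\in\mathcal L$,

$$\mathbf E_Qf(W-A)=\frac{k_d}{\sqrt{2\pi n\sigma^2}}\big[e^{-a^2/(2n\sigma^2)}+o(1)\big],$$

because $k_d=d\sum_{m\in\mathbb Z}f(md)$ and $k_0=\int f$. The bracket in the theorem is unimodal in $a$. Its maximizer is $-(2s)^{-1}\ln n+O(1)$, and there both of its terms have the same order as the maximum. Multiplying either term by $1+o(1)$ therefore changes the maximum by a factor $1+o(1)$. The Gaussian factor is at most 1, and it tends to 1 at the maximizer. This proves the first case.

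In the other two cases, let $Q$ have tilt $(1,0)$, so that $\mathbf E_1[e^W;W\le A]=e^{n\Lambda_1(1)}Q\{W\le A\}$.

If $E_{\rm MD}=E_{\rm cr}$, use $A=n\Lambda_1'(1)-\ln n$ in (14) for a lower bound. For an upper bound, use the rule $\{W\le n\Lambda_1'(1)+\ln n\}$, whose MD probability is at most $e^{-nE_{\rm MD}}/n$ by Chernoff's bound. The central limit theorem gives the factor $1/2$ in both bounds.

If $E_{\rm MD}>E_{\rm cr}$, use $A=n(\Lambda_1'(1)+\kappa)$ in (14), with $0<\kappa<E_{\rm MD}-E_{\rm cr}$. By the law of large numbers, this matches the trivial bound $J_c\le e^{n\Lambda_1(1)}$. ∎

*Example.* Take the binary sources of [1], with $P_0(1)=1/2$ and $P_1(1)=3/4$, and let $\theta=1$. Then $d=\frac12\ln3$ and $E_{\rm cr}\approx0.033$. For exponents satisfying (13) with $E_{\rm MD}>E_{\rm cr}$, we have $C^*\sim[(1+\sqrt3)/2]^{2n}$. At $E_{\rm cr}$, the cost is asymptotically one quarter of this. Below $E_{\rm cr}$,

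$$C^*\asymp n^{-1/s}e^{n[H(Q)-E_{\rm MD}]},\qquad Q(1)=\frac{3^{1-s/2}}{1+3^{1-s/2}},$$

and Theorem 2 gives the remaining bounded factor exactly.

## 6 Another Variant of the Problem

Section 6 of [1] replaces the FA probability by the cost of compressing a falsely accepted sequence. The two costs are

$$C_i=\mathbf E_i[\phi\,2^{\theta_iL}],\qquad\theta_i>0,\quad i=0,1.$$

There, a universal code is used, which preserves the exponents. We optimize the rule and the real-valued length function together, subject to $\mathbf E_1(1-\phi)\le\epsilon=e^{-nE}$.

Let the sources be positive and memoryless. Put

$$W_i=\frac{\ln P_i}{1+\theta_i}-\ln P_1,\qquad\Lambda_i(s)=\ln\sum_xP_1(x)e^{sW_i(x)}.$$

Suppose that $0<E<\Lambda_i'(1)-\Lambda_i(1)$ for $i=0,1$. Let $s_i\in(0,1)$ solve $s_i\Lambda_i'(s_i)-\Lambda_i(s_i)=E$. Put $r_i=1-s_i$, $Q_i\propto P_1e^{s_iW_i}$, and

$$T_i=\frac{s_i}{r_i}\Big(s_i\sqrt{2\pi n\Lambda_i''(s_i)}\Big)^{-1/s_i}e^{n[\Lambda_i'(s_i)-E]}.$$

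**Theorem 3.** *In this setting, assume that each single-letter variable $W_i(X)$ is nonlattice and that $Q_0\ne Q_1$. Let $\xi_0,\xi_1$ be finite. A feasible sequence of rules and codes with $\limsup C_i/T_i^{1+\theta_i}\le\xi_i$ for $i=0,1$ exists if and only if*

$$\xi_i\ge p_i^{-(1+\theta_i)r_i/s_i}\,q_i^{-\theta_i},\qquad i=0,1,$$

*for some positive numbers with $p_0+p_1\le1$ and $q_0+q_1\le1$.*

The two costs compete for two resources. The numbers $p_i$ are shares of the MD budget, and the numbers $q_i$ are shares of the Kraft sum.

*Proof.* For fixed $p>0$, define $A_i(p)$ by $e^{A_i(p)}\epsilon=(r_i/s_i)p^{-1/s_i}T_i$. Tilting to $Q_i$ and using the nonlattice local limit theorem, as in Theorem 2, gives

$$P_1\{W_i>A_i(p)\}\sim p\epsilon,\qquad\mathbf E_1[e^{W_i};W_i\le A_i(p)]\sim p^{-r_i/s_i}T_i.\tag{15}$$

For achievability, take $0<p_i'<p_i$ and accept on $\Omega=\bigcap_i\{W_i\le A_i(p_i')\}$. This is feasible for large $n$. Let $L_i$ be the length function minimizing $C_i$ on $\Omega$, and put $2^{-L}=q_02^{-L_0}+q_12^{-L_1}$. Then

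$$C_i\le q_i^{-\theta_i}\big(\mathbf E_1[e^{W_i};\Omega]\big)^{1+\theta_i}.$$

Apply (15), and let $p_i'\to p_i$ sufficiently slowly.

For the converse, choose disjoint neighborhoods of $Q_0$ and $Q_1$. Let $\mathcal T_i$ be the set of sequences whose empirical distribution lies in the neighborhood of $Q_i$. Set $2^{-L}=0$ where $\phi=0$. Along a subsequence,

$$\mathbf E_1[1-\phi;\mathcal T_i]/\epsilon\to p_i,\qquad\sum_{\mathcal T_i}2^{-L}\to q_i,$$

and disjointness gives $p_0+p_1\le1$ and $q_0+q_1\le1$. Fix $p>p_i$ and put $A=A_i(p)$. For large $n$,

$$\mathbf E_1[\phi e^{W_i};\mathcal T_i]\ge\mathbf E_1[\min\{e^{W_i},e^A\};\mathcal T_i]-e^Ap\epsilon.$$

Since $\min\{e^{W_i},e^A\}\le e^{s_iW_i+r_iA}$, removing the restriction to $\mathcal T_i$ changes the right side by at most

$$e^{r_iA+n\Lambda_i(s_i)}Q_i(\mathcal T_i^c)=O(\sqrt n\,T_i)\,Q_i(\mathcal T_i^c)=o(T_i),$$

because $Q_i(\mathcal T_i^c)$ is exponentially small. By (15), the right side is therefore $(p^{-r_i/s_i}+o(1))T_i$. Hölder's inequality gives

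$$C_i\Big(\sum_{\mathcal T_i}2^{-L}\Big)^{\theta_i}\ge\big(\mathbf E_1[\phi e^{W_i};\mathcal T_i]\big)^{1+\theta_i}.$$

Hence $\xi_iq_i^{\theta_i}\ge p^{-(1+\theta_i)r_i/s_i}$. Let $p\downarrow p_i$. Since $\xi_i$ is finite, both $p_i$ and $q_i$ are positive, and the stated inequality follows. ∎

## 7 Conclusion

We have determined the minimum cost of joint detection and lossless compression within a factor $1+o(1)$ in two settings. The first is that of nonlattice positive Markov sources, with constraints satisfying (2). The second is that of arbitrary distinct positive memoryless sources, with fixed feasible error exponents.

The exact constants refer to real code lengths. With integer lengths, the cost may be larger by a factor of at most $2^\theta$. For nondegenerate lattice pairs outside the scope of Theorem 2, we have determined only the order of magnitude. Degenerate pairs outside that scope, unknown sources, and MD constraints that decay subexponentially are not treated here.
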